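\documentclass[a4paper]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\AG}{\mathtt{AG}}
\newcommand{\AP}{\mathtt{AP}}
\newcommand{\ST}{\mathtt{ST}}
\newcommand{\AC}{\mathtt{AC}}
\newcommand{\JA}{\mathtt{JA}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\nei}{\mathtt{nei}}
\newcommand{\lab}{\mathtt{label}}
\newcommand{\tg}{\operatorname{tg}}
\newcommand{\MM}{\mathtt{M}}
\newcommand{\TT}{\mathtt{T}}
\newcommand{\TA}{\mathtt{T}^{\mathrm{act}}}
\newcommand{\TN}{\mathtt{T}^{\mathrm{nei}}}
\newcommand{\can}[1]{\langle #1\rangle}

\title{A short proof of the equivalence of seven kinds of models \\
for generalized coalition logics}
\author{Claude}
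\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\setlength{\parskip}{0.5em}

\begin{abstract}
\noindent Coalition Logic describes what groups of agents can ensure.
Keeping or dropping seriality, independence of agents, and determinism in its models gives eight logics.
For any finite nonempty set of agents, Chen and Ju proved that each of these logics has the same valid formulas over seven kinds of action and neighborhood models.
Their proof combines three representation theorems, three inclusions between classes of models, and an unravelling.
In this paper, we prove the whole theorem with one construction.
We view the powers of a coalition as the images of the cells of a partition of \emph{moves}, which are pairs of an action profile and an outcome.
Whichever kind of model we start from, its tree of moves belongs to all four action kinds when read as an action model, and to all three neighborhood kinds when read as a neighborhood model.
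\end{abstract}

\section{Introduction}

\subsection{Coalition Logic and its action and neighborhood semantics}

Pauly's Coalition Logic \cite{Pau02} is a basic formalism for reasoning about the abilities of groups, and is the next-time fragment of Alternating-time Temporal Logic \cite{AHK02}.
Its formula $\can{C}\phi$ says that the coalition $C$ can act so that $\phi$ is sure to hold next.

There are two familiar ways to interpret this formula \cite{Pau02,GJT13}.
An action model lists the joint actions of each coalition together with their possible outcomes.
A neighborhood model lists only sets of outcomes, called powers.
The powers in this paper are \emph{actual} powers, that is, exact sets of possible outcomes, with no closure under supersets \cite{BBE19,CJ25}.

\subsection{Eight coalition logics and seven kinds of models}

In the standard action models, coalitions can always act, disjoint coalitions can always combine their actions, and an action of all agents fixes the next state.
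Li and Ju \cite{LJ24a,LJ24b} made each of these assumptions optional and axiomatized the eight resulting logics.

Chen and Ju \cite{CJ25} call the models of Li and Ju \emph{grand-coalition-first} action models, and compare them with six further kinds.
In \emph{single-coalition-first} models, the outcome sets of a coalition are intersections of outcome sets of its members.
In \emph{clear} models, different choices at a state never share an outcome.
In \emph{tree-like} models, each state is reached from a root in just one way.
Each of these three notions has an action version and a neighborhood version.
The main theorem of \cite{CJ25} says that, for each of the eight choices of assumptions, the seven kinds validate the same formulas.

The only earlier proof of this theorem that we know is the original one, which links the kinds in pairs.
Three representation theorems match the neighborhood kinds with action kinds on the same states.
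Three inclusions arrange the four action kinds in a chain, and an unravelling connects the two ends of the chain.

\subsection{Our work}

We prove the theorem in its original generality: the set of agents is finite and nonempty, and the sets of states and actions may have any size.

The idea is to compare the kinds on moves instead of states.
A move records an outcome together with an action profile that produces it.
A coalition partitions the moves at a state according to what its members do.
The union, intersection and disjointness conditions that separate the kinds all hold of these partitions automatically.
So there is one local fact to establish about the given model: its powers are the images of the cells, and the cells inherit the three optional assumptions.
We then take sequences of moves as new states.
This turns a countermodel of any kind directly into a countermodel of any other kind.

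As a result, the kinds need not be linked in pairs, and no representation theorem is needed.
In particular, we never draw a consequence from the assumption that a model is clear or tree-like.
These conditions are checked only for the tree that we build.
The tree is an unravelling, as in \cite{CJ25}, and we make no claim to that technique; the saving comes from applying it directly to all seven kinds.
The proof uses no result from the literature.

\paragraph{Structure of the paper}

\begin{itemize}
\item Sections \ref{sec:settings} and \ref{sec:kinds} recall the definitions needed to state the theorem.
\item Section \ref{sec:moves} introduces moves and shows that powers are images of cells.
\item Section \ref{sec:trees} builds the tree of moves.
\item Section \ref{sec:main} derives the theorem, and Section \ref{sec:conclusion} closes the paper.
\end{itemize}

\section{General settings}
\label{sec:settings}

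The notions in this section and the next are those of \cite{CJ25}, in lighter notation.

\subsection{Language}

Fix a countable set $\AP$ of atoms and a finite nonempty set $\AG$ of agents.
The letters $C$ and $D$ range over \textbf{coalitions}, that is, subsets of $\AG$.
In subscripts, $a$ abbreviates $\{a\}$.
The language $\Phi$ is generated by
\[
\phi ::= \top \mid p \mid \neg\phi \mid (\phi\wedge\phi) \mid \can{C}\phi
\qquad (p\in\AP,\ C\subseteq\AG).
\]

\subsection{Action semantics and neighborhood semantics}

Given a set $\AC$ of actions, $\JA_C$ is the set of functions from $C$ to $\AC$, the \textbf{joint actions} of $C$.
Members of $\JA_\AG$ are \textbf{profiles}.
We treat functions as sets of pairs, so $\tau\subseteq\sigma$ means that $\sigma$ extends $\tau$, and $\JA_\emptyset=\{\emptyset\}$.

\begin{definition}[Models and powers]
Let $\ST$ be a nonempty set of states and $\lab:\ST\to\mathcal P(\AP)$.
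\begin{itemize}
\item An \textbf{action model} $(\ST,\AC,\out,\lab)$ has a nonempty set $\AC$ of actions, and a set $\out(s,\tau)\subseteq\ST$ for each state $s$ and each joint action $\tau$ of each coalition.
We call $\tau$ \textbf{available} at $s$ if $\out(s,\tau)\neq\emptyset$.
The \textbf{powers} of $C$ at $s$ are the nonempty sets $\out(s,\tau)$ with $\tau\in\JA_C$.
\item A \textbf{neighborhood model} $(\ST,\nei,\lab)$ has a family $\nei_C(s)\subseteq\mathcal P(\ST)$ for each coalition $C$ and state $s$.
Its members are the \textbf{powers} of $C$ at $s$.
\end{itemize}
\end{definition}

\begin{definition}[Semantics]
In a model $\MM$ of either type, $\MM,s\Vdash p$ iff $p\in\lab(s)$, the symbols $\top$, $\neg$ and $\wedge$ are classical, and
\[
\MM,s\Vdash\can{C}\phi
\quad\Leftrightarrow\quad
\text{$C$ has a power $Y$ at $s$ with $\MM,t\Vdash\phi$ for all $t\in Y$.}
\]
A formula is \textbf{valid} over a class of models if it holds at all states of all its members.
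\end{definition}

\subsection{Seriality, independence, and determinism}

\begin{definition}[$X$-models]
A model is \textbf{serial} if at every state every coalition has a power, and \textbf{deterministic} if at every state all powers of $\AG$ are singletons.
It is \textbf{independent} if, for every state $s$ and all disjoint $C$ and $D$:
\begin{itemize}
\item (for action models) $\tau\cup\rho$ is available at $s$ whenever $\tau\in\JA_C$ and $\rho\in\JA_D$ are;
\item (for neighborhood models) each member of $\nei_C(s)$ meets each member of $\nei_D(s)$.
\end{itemize}
Write $\mathtt S$, $\mathtt I$, $\mathtt D$ for seriality, independence, and determinism.
For $X\subseteq\{\mathtt S,\mathtt I,\mathtt D\}$, an \textbf{$X$-model} is a model with all the properties in $X$.
\end{definition}

\section{Seven kinds of models}
\label{sec:kinds}

\begin{definition}[Histories]
A \textbf{$C$-history} from $s_0$ to $s_n$ is a sequence $(s_0,\ell_1,s_1,\dots,\ell_n,s_n)$, with $n\geq 0$, such that for $1\leq i\leq n$:
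\begin{itemize}
\item (for action models) $\ell_i\in\JA_C$ and $s_i\in\out(s_{i-1},\ell_i)$;
\item (for neighborhood models) $s_i\in\ell_i\in\nei_C(s_{i-1})$.
\end{itemize}
\end{definition}

\begin{definition}[The seven kinds]
\label{def:kinds}
In (0)--(4), the conditions are required at every state $s$.
\begin{enumerate}[label=(\arabic*),start=0,leftmargin=3em]
\item A \textbf{grand-coalition-first action model} is an action model in which, for every joint action $\tau$,
\[
\out(s,\tau)=\bigcup\{\out(s,\sigma)\mid \tau\subseteq\sigma\in\JA_\AG\}.
\]
\item A \textbf{single-coalition-first action model} is an action model in which
\begin{itemize}
\item $\bigcup_{\tau\in\JA_a}\out(s,\tau)=\out(s,\emptyset)$ for every agent $a$;
\item $\out(s,\tau)=\bigcap_{a\in C}\out(s,\tau|_a)$ for $C\neq\emptyset$ and $\tau\in\JA_C$.
\end{itemize}
\item A \textbf{single-coalition-first neighborhood model} is a neighborhood model in which
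\begin{itemize}
\item all powers are nonempty, and $\nei_\emptyset(s)$ has at most one member;
\item $\bigcup\nei_a(s)=\bigcup\nei_\emptyset(s)$ for every agent $a$;
\item for $C\neq\emptyset$, the members of $\nei_C(s)$ are exactly the nonempty sets $\bigcap_{a\in C}Y_a$ with $Y_a\in\nei_a(s)$ for all $a\in C$.
\end{itemize}
\item A \textbf{clear grand-coalition-first action model} is a model of kind (0) in which $\out(s,\sigma)$ and $\out(s,\sigma')$ are disjoint for distinct profiles $\sigma$ and $\sigma'$.
\item A \textbf{clear single-coalition-first neighborhood model} is a model of kind (2) in which, for every agent $a$, distinct members of $\nei_a(s)$ are disjoint.
\item A \textbf{tree-like grand-coalition-first action model} is a model of kind (0) with a state from which there is exactly one $\AG$-history to each state.
\item A \textbf{tree-like single-coalition-first neighborhood model} is a model of kind (2) with a state from which, for every agent $a$, there is exactly one $\{a\}$-history to each state.
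\end{enumerate}
\end{definition}

By definition, a model of any of these kinds is of kind (0), (1) or (2).

\section{Moves, cells, and powers}
\label{sec:moves}

In this section and the next, $\MM$ is a model of any of the seven kinds.
If it is a neighborhood model, we put $\AC=\mathcal P(\ST)$, so that joint actions make sense for it too.

\subsection{Moves and cells}

\begin{definition}[Moves and cells]
A \textbf{move} at $s$ is a pair $(\sigma,t)$ of a profile $\sigma$ and a state $t$, its \textbf{target}, such that
\begin{itemize}
\item (for action models) $t\in\out(s,\sigma)$;
\item (for neighborhood models) $t\in\sigma(a)\in\nei_a(s)$ for all $a\in\AG$.
\end{itemize}
Let $[\tau]_s$ be the set of moves at $s$ whose profile extends the joint action $\tau$.
The nonempty sets $[\tau]_s$ with $\tau\in\JA_C$ are the \textbf{$C$-cells} at $s$.
For a set $K$ of moves, $\tg K$ is the set of their targets.
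\end{definition}

Thus $[\emptyset]_s$ is the set of all moves at $s$.

\begin{fact}
\label{fact:cells}
At every state $s$:
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=3.5em]
\item for every $C$, each move lies in $[\tau]_s$ for exactly one $\tau\in\JA_C$;
\item $[\tau]_s=\bigcup\{[\sigma]_s\mid\tau\subseteq\sigma\in\JA_\AG\}$ for every joint action $\tau$;
\item $[\tau\cup\rho]_s=[\tau]_s\cap[\rho]_s$ for joint actions $\tau,\rho$ of disjoint coalitions, and hence $[\tau]_s=\bigcap_{a\in C}[\tau|_a]_s$ for $C\neq\emptyset$ and $\tau\in\JA_C$.
\end{enumerate}
\end{fact}

\begin{proof}
A profile has exactly one restriction to $C$, which is (C1).
Sorting the moves in $[\tau]_s$ by their profiles gives (C2).
A profile extends $\tau\cup\rho$ iff it extends both $\tau$ and $\rho$, which gives (C3).
\end{proof}

\begin{example}
In Example 1 of \cite{CJ25}, two agents have two actions each, and the next state is $s_1$ if their choices match and $s_2$ otherwise.
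Every individual action has the outcome set $\{s_1,s_2\}$, so intersecting these sets does not give the outcome of a profile.
The four moves, however, form a $2\times2$ table.
The cells of the two agents are its rows and its columns, and a row meets a column exactly in the cell of the corresponding profile.
\end{example}

\subsection{Powers are images of cells}

\begin{lemma}[Cells and powers]
\label{lem:cells}
At every state $s$ of $\MM$:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=3em]
\item the powers of $C$ are exactly the sets $\tg K$, where $K$ is a $C$-cell;
\item if $\MM$ is serial, there is a $C$-cell for every $C$;
\item if $\MM$ is independent, each $C$-cell meets each $D$-cell when $C\cap D=\emptyset$;
\item if $\MM$ is deterministic, all $\AG$-cells are singletons.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For kind (0), the defining condition says that $\tg[\tau]_s=\out(s,\tau)$, and we are done.
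We treat kinds (1) and (2) together.
For $a\in\AG$ and $x\in\AC$, put
\[
\begin{array}{lll}
\text{kind (1):} & Z=\out(s,\emptyset), & Z_a(x)=\out(s,\{(a,x)\});\\[3pt]
\text{kind (2):} & Z=\bigcup\nei_\emptyset(s), & Z_a(x)=x \text{ if } x\in\nei_a(s), \text{ and } \emptyset \text{ otherwise.}
\end{array}
\]
In both cases $\bigcup_{x}Z_a(x)=Z$ for each $a$, and $(\sigma,t)$ is a move at $s$ iff $t\in Z_a(\sigma(a))$ for all $a$.
Therefore, for $\tau\in\JA_C$,
\begin{equation}
\tg[\tau]_s=\{t\in Z\mid t\in Z_a(\tau(a))\text{ for all }a\in C\}.
\tag{$*$}\label{eq:targets}
\end{equation}
Here $\subseteq$ follows from the description of moves, targets being in $Z$ because $\AG\neq\emptyset$.
For $\supseteq$, extend $\tau$ to a profile by giving each $a\notin C$ an action $x$ with $t\in Z_a(x)$.

For kind (1), the right side of \eqref{eq:targets} is $\out(s,\tau)$.
For kind (2), it is $Z$ if $C=\emptyset$.
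If $C\neq\emptyset$, it is $\bigcap_{a\in C}\tau(a)$ when $\tau(a)\in\nei_a(s)$ for all $a\in C$, and is empty otherwise.
In every case, its nonempty values are exactly the powers of $C$.

(b) This follows from (a).

(c) Let $[\tau]_s$ be a $C$-cell and $[\rho]_s$ a $D$-cell, with $\tau\in\JA_C$ and $\rho\in\JA_D$.
By (C3), we need $\tg[\tau\cup\rho]_s\neq\emptyset$.
In an action model, this set is $\out(s,\tau\cup\rho)$, and $\tau$ and $\rho$ are available, by the proof of (a).
In a neighborhood model, \eqref{eq:targets} shows that it is the intersection of the powers $\tg[\tau]_s$ and $\tg[\rho]_s$.
Either way, independence makes it nonempty.

(d) The moves in an $\AG$-cell have the same profile, and by (a) they have the same target.
\end{proof}

\paragraph{Remarks}

Sets of states serve as choices in alternating transition systems \cite{AHK98}.
They are converted into actions by Goranko and Jamroga \cite{GJ04} and by Chen and Ju \cite[Section 4.4]{CJ25}.
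The step in \eqref{eq:targets} that extends $\tau$ to a profile also occurs in \cite[Section 4.2]{CJ25}, on the way to the inclusion of kind (1) in kind (0).
Lemma \ref{lem:cells} contains all that we need of those two sections.

Partitions whose group cells are intersections of individual cells are familiar from STIT logic \cite{Hor01}.
Chen, Ju and \r{A}gotnes \cite{CJA26} characterize the actual powers of general concurrent game frames by means of indices, which stand for abstract profiles.
Moves play a similar role here.

\section{The tree of moves as an action model and as a neighborhood model}
\label{sec:trees}

\begin{definition}[The tree of moves]
Fix a state $r$ of $\MM$.
We define \textbf{paths} $w$ and their endpoints $e(w)$ inductively.
The empty sequence $\Lambda$ is a path, with $e(\Lambda)=r$.
If $w$ is a path and $m$ is a move at $e(w)$, then the sequence $wm$ is a path, and $e(wm)$ is the target of $m$.

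Let $W$ be the set of paths, write $wK=\{wm\mid m\in K\}$, and put
\begin{align*}
\out'(w,\tau)&=w[\tau]_{e(w)},\\
\nei'_C(w)&=\{wK\mid K\text{ is a $C$-cell at }e(w)\},\\
\lab'(w)&=\lab(e(w)).
\end{align*}
This gives an action model $\TA=(W,\AC,\out',\lab')$ and a neighborhood model $\TN=(W,\nei',\lab')$.
\end{definition}

In both models, the powers of $C$ at $w$ are the sets $wK$ for the $C$-cells $K$ at $e(w)$.

\begin{lemma}[Kinds and properties of the tree]
\label{lem:kinds}
$\TA$ is of kinds \textup{(0), (1), (3)} and \textup{(5)}, and $\TN$ is of kinds \textup{(2), (4)} and \textup{(6)}.
If $\MM$ is an $X$-model, so are $\TA$ and $\TN$.
\end{lemma}

\begin{proof}
For each path $w$, the map $m\mapsto wm$ is injective.
So $K\mapsto wK$ preserves unions, intersections and cardinalities, and we may check the conditions at $w$ on the sets $[\tau]_{e(w)}$.

\emph{Kinds (0), (1), (3).}
The condition for kind (0) is (C2).
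The two conditions for kind (1) are given by (C1) for $C=\{a\}$ and by (C3).
Clearness is given by (C1) for $C=\AG$.

\emph{Kinds (2), (4).}
Cells are nonempty, and there is at most one $\emptyset$-cell.
By (C1), for each $C$ the $C$-cells are pairwise disjoint and their union is $[\emptyset]_{e(w)}$.
By (C3), for $C\neq\emptyset$ they are exactly the nonempty intersections of one $\{a\}$-cell for each $a\in C$.

\emph{Kinds (5), (6).}
In either model, each step of a $C$-history appends one move.
So a $C$-history from $\Lambda$ to a given path must visit exactly the prefixes of that path, in order.
By (C1), the step from a prefix $w$ to the next prefix $wm$ has exactly one possible label.
In $\TA$ it is the $\tau\in\JA_C$ with $m\in[\tau]_{e(w)}$, and in $\TN$ it is the set $w[\tau]_{e(w)}$ for this $\tau$.
Hence, for every $C$, exactly one $C$-history leads from $\Lambda$ to each path.

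\emph{The properties in $X$.}
Parts (b)--(d) of Lemma \ref{lem:cells} give these for both models.
For independence of $\TA$, note that $\tau$ is available at $w$ iff $[\tau]_{e(w)}\neq\emptyset$, and use (C3).
\end{proof}

\begin{lemma}[Truth in the tree]
\label{lem:truth}
Let $\TT$ be $\TA$ or $\TN$.
For all $w\in W$ and $\phi\in\Phi$, we have $\TT,w\Vdash\phi$ iff $\MM,e(w)\Vdash\phi$.
\end{lemma}

\begin{proof}
We use induction on $\phi$.
Atoms are covered by the definition of $\lab'$, and the Boolean cases are immediate.
For the modality,
\begin{align*}
\TT,w\Vdash\can{C}\psi
&\ \Leftrightarrow\ \text{for some $C$-cell $K$ at $e(w)$, }\TT,wm\Vdash\psi\text{ for all }m\in K\\
&\ \Leftrightarrow\ \text{for some $C$-cell $K$ at $e(w)$, }\MM,t\Vdash\psi\text{ for all }t\in\tg K\\
&\ \Leftrightarrow\ \MM,e(w)\Vdash\can{C}\psi.
\end{align*}
The second step is the induction hypothesis, and the third is Lemma \ref{lem:cells}(a).
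\end{proof}

\paragraph{Remarks}

Unravelling and the induction in Lemma \ref{lem:truth} are standard in modal logic \cite{BRV01}.
When $\MM$ is of kind (0), $\TA$ is the unravelling of Chen and Ju \cite[Section 7]{CJ25}, up to the names of its states.
For ordinary concurrent game models, which have all three properties, copying states so that different profiles have different outcomes is a known device; see Goranko and Jamroga \cite{GJ04} and Li, Lorini and Mittelmann \cite{LLM25}.
\r{A}gotnes and Alechina \cite{AA11} treat joint actions as intersections in such injective models.

\section{Each of the eight logics is determined by any of the seven kinds of models}
\label{sec:main}

\begin{theorem}[Chen and Ju \cite{CJ25}]
\label{thm:main}
Let $\AG$ be finite and nonempty, $X\subseteq\{\mathtt S,\mathtt I,\mathtt D\}$, and $\phi\in\Phi$.
For any two kinds $(i)$ and $(j)$ among the seven in Definition \ref{def:kinds}, $\phi$ is valid over the $X$-models of kind $(i)$ if and only if it is valid over the $X$-models of kind $(j)$.
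\end{theorem}

\begin{proof}
Suppose that $\phi$ fails at a state $r$ of an $X$-model $\MM$ of kind $(i)$, and build the tree of moves from $r$.
By Lemma \ref{lem:truth}, $\phi$ fails at $\Lambda$ in both $\TA$ and $\TN$.
By Lemma \ref{lem:kinds}, one of them is an $X$-model of kind $(j)$.
Exchanging $i$ and $j$ gives the other direction.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have derived the equivalence of the seven kinds of models, for all eight coalition logics over a finite nonempty set of agents, from one description of powers and one tree.
The kinds place different restrictions on how moves may share their targets.
In the tree every move has a target of its own, and all the restrictions are met together.

The representation theorems of \cite{CJ25} carry further information, since they match action models with neighborhood models on the same set of states.
We have not reproved them.
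The argument above shows that the equivalence of the seven semantics does not depend on them.

\end{document}
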